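# A Conditional Computational Gap in the Adaptive Stabilization of Sparse Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex $L_\gamma$ regularization can identify a sparse system from very few observations. For an unstable plant, fewer observations mean a smaller transient. This paper asks whether an efficient controller can obtain that benefit. We consider linear systems with Gaussian noise, one input per output, a sufficiently large constant loop gain, and $q$ unknown non-zero parameters per output among $p$ known linear regressors. The main result is an unconditional reduction that turns a controller with small overshoot into an algorithm for a planted subset-sum problem. For $q=\lceil\log p\rceil$, an $L_\gamma$ controller has overshoot polynomial in $p$. No polynomial-time controller does, provided that learning with errors in dimension $\ell$, with polynomial modulus, is $2^{\ell^\mu}$-hard for some $\mu>1/2$. For fixed large $q$ and suitable output dimension, a planted $k$-SUM hypothesis gives a gap between $p^{o(1)}$ and $p^{\Omega(q/\log q)}$, even against running time $p^{cq}$. The first gap also holds for sparse networks that contain unactuated, noise-free nodes.

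**Key words.** Stochastic system, sparse identification, $L_\gamma$ penalty, adaptive stabilization, learning with errors.

**MSC codes.** 93E12, 93E35, 93C40, 68Q17

## 1. Introduction

Sparse identification selects a few contributing regressors from a long list of candidates. For stochastic systems under feedback, Zhao, Yin and Bai [21] established its consistency with a weighted $L_1$ penalty. Guo, Wang, Zhao and Zhang [10] developed a theory for the $L_\gamma$ penalty, $0<\gamma<1$. One of their reasons was that non-convex penalties can succeed with fewer observations than convex ones [5]. Their theorems concern the global minimizer, and they point out that the available solvers lack guarantees [10, Remark 3.2]. They name high-dimensional systems, recursive algorithms and control design as the next problems.

The number of observations matters most when the plant is unstable, since the output may be multiplied by the loop gain at every step of learning. For unstructured linear plants, Chen and Hazan [7] proved that every controller pays a start-up cost exponential in the dimension. They also gave an efficient controller that nearly attains this cost, so unlimited computation is of little help there. Better guarantees are known for plants with few unstable modes [12] and for networks with a known graph [19].

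**Motivation of this work.** The program of [10] thus leads to a definite question. *Can an efficient algorithm give a control loop the advantage promised by non-convex identification?*

The NP-hardness of $L_\gamma$ minimization [6] does not answer it. A controller chooses its own experiments, and it may stabilize the plant without ever computing a sparse estimate. A negative answer has to cover every input design and every way of using the data. We obtain such an answer under cryptographic assumptions. The contributions are as follows.

- We prove a reduction from planted subset sum to adaptive stabilization (Theorem 4.1). It applies to arbitrary randomized controllers, for loop gains above a constant and output dimensions up to order $q\log p/\log q$, with $p$ large compared with $q$ and the output dimension. Its main ingredient is a test on the closed-loop trajectory. Small overshoot forces some row of the plant to pass the test, whereas a Gaussian row almost never passes.
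- Assuming subexponential hardness of learning with errors (LWE), no polynomial-time controller has polynomial overshoot when $q=\lceil\log p\rceil$ (Theorem 4.2). A controller using the estimator of [10] does have polynomial overshoot (Theorem 3.1). The same separation holds for sparse networks with noise-free relay nodes (Theorem 5.1).
- Assuming hardness of planted $k$-SUM with a large modulus, we obtain a quantitative gap for fixed large $q$ (Theorem 4.3). Without delay, both lower bounds are nearly attained for large loop gain by least squares (LS), which ignores sparsity.

Section 2 formulates the problem. Section 3 gives two benchmark controllers. Section 4 contains the main results, Section 5 applies them to networks, and Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $v(i)$ is the $i$th coordinate of $v$, and logarithms are natural. The letter $C$ denotes constants that may change between occurrences. The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities.

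## 2. Problem formulation

Consider the system

$$y_{k+1}=\Theta\varphi_k+u_k+w_{k+1},\qquad \varphi_k=\sum_{l=0}^{d-1}\Psi_l^Ty_{k-l},\qquad k\ge0,\tag{2.1}$$

where $y_k=0$ for $k\le0$. The output $y_k$, input $u_k$ and noise $w_k$ lie in $\mathbb R^n$. The regressor $\varphi_k$ lies in $\mathbb R^p$, and $n\le p$. The dictionary $\Psi_0,\dots,\Psi_{d-1}\in\mathbb R^{n\times p}$ is known, while $\Theta\in\mathbb R^{n\times p}$ is unknown. Throughout, $d\ge1$ and $L\ge2$ are fixed, and $1\le q\le p$.

**Assumptions.**

**(A1)** The $w_k$ are independent $N(0,I_n)$ vectors.

**(A2)** Every row of $\Theta$ has at most $q$ non-zero entries. The entries of $\Theta$ lie in $[-1,1]$, and those of the $\Psi_l$ lie in $[-p,p]$.

**(A3)** The loop gain satisfies $\sum_l\|\Theta\Psi_l^T\|\le L$.

Let $\mathcal C$ be this class of plants. Let $\mathcal C_0\subset\mathcal C$ consist of those with $\Psi_l=0$ for $l<d-1$ and with the entries of $\Psi_{d-1}$ in $[-1,1]$. Upper bounds will be proved on $\mathcal C$ and lower bounds on $\mathcal C_0$.

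A *controller* chooses $u_k$ from the dictionary, $y_1,\dots,y_k$ and private randomness. It has *overshoot at most $M$* on a class if every plant in that class satisfies

$$\mathrm P\Big(\max_{k\le p}\|y_k\|\le M\Big)\ge\frac12 .$$

When computation is counted, the dictionary is rational. The controller is then a randomized algorithm that reads the binary expansions of its observations as far as it wishes and returns rational inputs. Its *running time* is the number of bit operations in the first $n$ steps, including any preprocessing of the dictionary.

**Problem.** Compare the overshoot attainable with and without a bound on the running time.

*Remark 2.1.* If $\Theta$ is known, $u_k=-\Theta\varphi_k$ gives $y_{k+1}=w_{k+1}$. All the difficulty therefore comes from identification. If $p>nd$, the matrix $\sum_k\varphi_k\varphi_k^T$ is always singular.

## 3. An $L_\gamma$ controller and its properties

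This section provides the benchmarks for Section 4. The proofs use standard small-ball and covering arguments.

### 3.1. The algorithm

Put $\sigma=\sqrt{8\log p}$. Step 2 below is the estimator of [10, Algorithm 3.1], applied to each output.

> **Algorithm 3.1 ($L_\gamma$ stabilization).**
>
> **Step 0 (Initialization).** For a large constant $C_1=C_1(d,L)$, set $m=\lceil C_1(q+\sqrt{q\log p})\rceil$, $\gamma=m^{-3}$, $\lambda=4dm\sigma^2$ and $\rho=ne^{2m}$.
>
> **Step 1 (Excitation).** For $0\le k\le dm$, apply $u_k=\rho L^k\xi_k$, with independent $\xi_k\sim N(0,I_n)$.
>
> **Step 2 (Identification).** Take the $i$th row of $\widehat\Theta$ to be a global minimizer of
> $$J_i(\beta)=\sum_{k=1}^{dm}\big(y_{k+1}(i)-u_k(i)-\beta^T\varphi_k\big)^2+\lambda\sum_{j=1}^p|\beta(j)|^\gamma .$$
>
> **Step 3 (Control).** For $k>dm$, apply $u_k=-\widehat\Theta\varphi_k$.

### 3.2. Theoretical properties

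**Theorem 3.1.** *There is $C=C(d,L)$ such that, uniformly over $\mathcal C$ and with probability tending to one as $p\to\infty$, Algorithm 3.1 satisfies*

$$\sum_l\|(\Theta-\widehat\Theta)\Psi_l^T\|\le e^{-m/2},\qquad \max_{k\le p}\|y_k\|\le n^{3/2}e^{C(q+\sqrt{q\log p})}.$$

We first analyze Step 1 for arbitrary $\rho\ge1$ and $m=O(p)$. Let $\mathcal E$ be the event that all coordinates of the probes, and of $w_k$ for $k\le p+dm+1$, have absolute value at most $\sigma$. Then $\mathrm P(\mathcal E^c)=O(p^{-2})$. On $\mathcal E$, induction using (A3) gives

$$\|y_k\|\le2\sigma\sqrt n\,\rho kL^k,\qquad k\le dm+1.\tag{3.1}$$

Let $Y_k\in\mathbb R^{nd}$ stack $y_k,\dots,y_{k-d+1}$, and put $X=2\sigma\sqrt{nd}\,dmL^d$.

**Lemma 3.2.** *Let $V\subset\mathbb R^{nd}$ be a fixed subspace of dimension at most $\nu$, and let $0<\delta<1$. The probability that $\mathcal E$ occurs and some unit $v\in V$ satisfies $\max_{k\le dm}|v^TY_k|\le\delta\rho$ is at most*

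$$(3X/\delta)^\nu\big(2(1+L)\delta\big)^m .$$

*Proof.* Put $Z_j=Y_{jd}/(\rho L^{(j-1)d})$ for $1\le j\le m$. By (3.1), $\|Z_j\|\le X$ on $\mathcal E$.

Condition on the outputs up to time $(j-1)d$. By (2.1), $\Gamma Y_{jd}$ equals a constant plus the stacked new probes and noises, where $\Gamma$ is block unit triangular and $\|\Gamma\|\le1+L$. For a unit vector $v$, the variable $v^TZ_j$ is therefore conditionally Gaussian with standard deviation at least $1/(1+L)$. Hence

$$\mathrm P\Big(\max_j|v^TZ_j|\le2\delta\Big)\le\big(2(1+L)\delta\big)^m.$$

Apply this to a $(\delta/X)$-net of the unit sphere of $V$, which can be chosen with at most $(3X/\delta)^\nu$ points. ∎

*Proof of Theorem 3.1.* Work on $\mathcal E$. Let $\theta$ and $\beta$ be corresponding rows of $\Theta$ and $\widehat\Theta$.

*Step 1: $\beta$ has at most $q$ non-zero entries.* We have

$$J_i(\beta)\le J_i(\theta)\le\lambda(q+1/4).\tag{3.2}$$

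By (3.1), every regressor column $(\varphi_k(j))_{k\le dm}$ has norm at most some $\Phi\ge1$ with $\log\Phi=O(m+\log p)$. Suppose $0<|\beta(j)|\le1$. Replacing this entry by zero cannot decrease $J_i$, so

$$\lambda|\beta(j)|^\gamma\le2|\beta(j)|\Phi\sqrt{\lambda(q+1)}+\beta(j)^2\Phi^2\le4\lambda q\Phi^2|\beta(j)|.$$

Thus $|\beta(j)|\ge(4q\Phi^2)^{-2}$. Since $q\gamma\log(4q\Phi^2)=O(1/m)$, every non-zero entry satisfies $|\beta(j)|^\gamma\ge1-1/(4q)$ for large $p$. Having $q+1$ such entries would contradict (3.2).

*Step 2: the prediction error is small.* Write $(\theta-\beta)^T\varphi_k=v^TY_k$, where $v$ stacks the vectors $\Psi_l(\theta-\beta)$. By Step 1, $v$ belongs to one of at most $p^{2q}$ fixed subspaces of dimension at most $2q$. Apply Lemma 3.2 to all of them with $\delta=e^{-m}$. Since $\log X=O(\log p)$, the total failure probability is at most

$$\exp\{O(q\log p+qm+m)-m^2\}\le e^{-m^2/2}$$

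when $C_1$ is large.

By (3.2), $|v^TY_k|\le\sigma+\sqrt{\lambda(q+1)}=O(m^2)$ for $k\le dm$. Outside the failure event, $\|v\|=O(m^2e^{-m}/n)$ for every row. This proves the first assertion.

For $k>dm$ we now have $\|y_{k+1}\|\le e^{-m/2}\max_{l<d}\|y_{k-l}\|+\|w_{k+1}\|$. Together with (3.1), this proves the second assertion. ∎

**Proposition 3.3.** *Let $d=1$, fix $\eta\in(0,1)$, and suppose $n\ge\sqrt{\log p}$. For large $p$, a polynomial-time LS controller has overshoot at most $n^CL^{(1+\eta)n}$ on $\mathcal C$, where $C=C(\eta,L)$.*

*Proof.* Use Step 1 with $m=\lceil(1+\eta)n\rceil$. Estimate $A=\Theta\Psi_0^T$ by regressing $y_{k+1}-u_k$ on $y_k$, and then apply $u_k=-\widehat Ay_k$.

Here $X=n^{O(1)}$. With $V=\mathbb R^n$ and $\delta=n^{-C_2}$ for a large constant $C_2$, the bound in Lemma 3.2 is at most $2^{-n}$. The LS prediction error is a projection of the noise, so on $\mathcal E$ each row $v$ of $A-\widehat A$ satisfies $\max_{k\le m}|v^Ty_k|\le\sigma\sqrt m$. Hence

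$$\|A-\widehat A\|\le\sigma\sqrt{nm}/(\delta\rho)\le1/4$$

for a suitable $\rho=n^{O(1)}$. Now use (3.1). All matrices involved have condition number at most $e^{O(n)}$, so polynomially many digits suffice. ∎

## 4. Lower bounds for efficient controllers

### 4.1. Hardness assumptions and main results

Divide $hN$ coordinates into $h$ blocks of size $N$. Let $\mathcal S\subset\{0,1\}^{hN}$ consist of the $N^h$ vectors with exactly one $1$ in each block.

In the problem $\mathrm{SUM}(h,N,W)$, one receives a uniform $a\in\mathbb Z_W^{hN}$ and a target $t\in\mathbb Z_W$. One must distinguish two cases:

- *planted:* $t=s^Ta\bmod W$ for an independent uniform $s\in\mathcal S$;
- *null:* $t$ is uniform and independent of $a$.

In the problem $\mathrm{LWE}(\ell,b,D)$, one must distinguish $(B,Bx+e\bmod b)$ from a uniform pair. Here $B\in\mathbb Z_b^{D\times\ell}$ and $x\in\mathbb Z_b^\ell$ are uniform, and $e$ has independent $N(0,\ell)$ coordinates rounded to integers.

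**Assumptions.** The following two hypotheses are used separately.

**(B1)** There is $\mu>1/2$ with the following property. For every fixed $C\ge2$, all large $\ell$, every prime $b\in[\ell^C,2\ell^C]$ and every $D\le\ell^2$, circuits of size $2^{\ell^\mu}$ have advantage at most $2^{-\ell^\mu}$ for $\mathrm{LWE}(\ell,b,D)$.

**(B2)** There is $c_0>0$ with the following property. Fix any sufficiently large $h$ and any $C$. For all large $N$ and every power of two $W\in[N^h,e^{C\log^2N}]$, circuits of size $N^{c_0h}$ have advantage at most $1/N$ for $\mathrm{SUM}(h,N,W)$.

Both hypotheses are unproved. LWE is supported by Regev's quantum reduction from worst-case lattice problems [18], and the best known attacks for the parameters in (B1) take time $2^{\Omega(\ell)}$. For (B2), meet-in-the-middle search takes about $N^{h/2}$ operations. The regime $W\gg N^h$ is studied in [1]. It goes beyond the usual average-case conjecture, which concerns $W\approx N^h$.

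**Theorem 4.1 (reduction).** *For each $\eta\in(0,1/2)$ there is $K=K(\eta)\ge2$ with the following property. Fix $d\ge1$ and $L>K$. Let $q\ge2$, $h=\lfloor q/2\rfloor$ and $N=\lfloor p/(2h)\rfloor$. Suppose that $n\ge n_0(d,\eta,L)$ and*

$$20n^2h\le N,\qquad h^n\le(N/4)^h.\tag{4.1}$$

*Let $Q\ge hL^{2n}$ be an integer. Suppose a controller has overshoot at most*

$$M=(L/K)^{(1-\eta)n/d}\tag{4.2}$$

*on $\mathcal C_0$, and running time at most $T$ on dictionaries whose entries have denominator $2Q$. Then $\mathrm{SUM}(h,N,Q^n)$ has a test with advantage at least $1/(4n)$ and running time*

$$(Ch)^{n/2}(Tp\log Q)^C,$$

*where $C$ is an absolute constant.*

In the next two theorems, $\eta$, $d$ and $L>K(\eta)$ are fixed, and $M$ is given by (4.2).

**Theorem 4.2.** *Assume (B1). Fix $\alpha>0$, and let $q=\lceil\log p\rceil$ and $n=\lceil\alpha\log p\rceil$. Every controller with running time polynomial in $p$ fails to have overshoot at most $M$ on $\mathcal C_0$, for all large $p$.*

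*Consequently, for $q=\lceil\log p\rceil$, no polynomial-time controller has overshoot bounded by one polynomial in $p$ for all $n\le p$. Algorithm 3.1 has overshoot at most $p^{C(d,L)}$ for all such $n$.*

**Theorem 4.3.** *Assume (B2). There is $c>0$ such that the following holds for every fixed, sufficiently large $q$ and all large $p$. If*

$$\sqrt{\log p}\le n\le\frac{cq\log p}{\log q},$$

*then no controller with running time $p^{cq}$ has overshoot at most $M$ on $\mathcal C_0$. At the upper end of this range $M=p^{\Omega(q/\log q)}$, while Algorithm 3.1 has overshoot $p^{o(1)}$.*

### 4.2. A test on the closed-loop trajectory

A plant in $\mathcal C_0$ has the form

$$y_{k+d}=Ay_k+u_{k+d-1}+w_{k+d},\qquad A=\Theta\Psi_{d-1}^T.\tag{4.3}$$

We will also run the controller on (4.3) with matrices $A$ that have no sparse representation. If it exceeds its time bound, its remaining inputs are set to zero.

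For the rest of this section, put

$$m=\lceil(1-\eta)n\rceil,\qquad\kappa=\frac{L}{10\sqrt{hn}},\qquad K=\frac{20}{\varepsilon\sqrt\eta},$$

where $\varepsilon=\varepsilon(\eta)\in(0,1)$ is small enough that

$$\sqrt{2\pi}\,e^{61}\big(8\sqrt{\varepsilon/\eta}\big)^{1/2}\le1/4.\tag{4.4}$$

Let $\Pi_k$ be the orthogonal projector onto $\operatorname{span}(y_1,\dots,y_{k-1})^\perp$, and put $r_k=\Pi_ky_k$. By (A1), $r_k\ne0$ almost surely for $k\le n$. We take $n$ large enough that $\eta n\ge2d$, so that $m+d\le n$.

Say that *row $i$ passes* if $\max_{k\le m+d}\|y_k\|\le M$ and

$$(\Pi_{m+d})_{ii}\ge\frac\eta4,\qquad \prod_{k=1}^m\frac{|r_{k+d}(i)|}{\|r_k\|}\le(\varepsilon\kappa\sqrt h)^m.\tag{4.5}$$

Say that it *weakly passes* if (4.5) holds with $\eta/8$ and $2\varepsilon$ in place of $\eta/4$ and $\varepsilon$. The margin between these notions will absorb rounding errors.

**Lemma 4.4.** *If $\max_{k\le m+d}\|y_k\|\le M$ and $\min_{k\le d}\|r_k\|\ge1$, then some row passes.*

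*Proof.* The trace of $\Pi_{m+d}$ is at least $n-m-d+1\ge\eta n/2$, and its diagonal entries lie in $[0,1]$. Thus the set $I$ of indices satisfying the first condition in (4.5) has at least $\eta n/4$ elements.

By the arithmetic–geometric mean inequality, the geometric mean of $|r_{k+d}(i)|$ over $i\in I$ is at most $\|r_{k+d}\|/\sqrt{|I|}$. Therefore some $i\in I$ satisfies

$$\prod_{k=1}^m\frac{|r_{k+d}(i)|}{\|r_k\|}\le\Big(\frac2{\sqrt{\eta n}}\Big)^m\prod_{k=1}^m\frac{\|r_{k+d}\|}{\|r_k\|}\le\Big(\frac2{\sqrt{\eta n}}\Big)^mM^d,$$

because the middle product telescopes. Since $M^d\le(L/K)^m$, the last expression is at most $(\varepsilon\kappa\sqrt h)^m$. ∎

The next lemma uses rotation invariance, as does the lower bound in [7]. Here only one row is Gaussian, and the others are arbitrary.

**Lemma 4.5.** *Suppose row $i$ of $A$ is $\kappa\sqrt h\,g^T$, where $g\sim N(0,I_n)$ is independent of the dictionary, the other rows, the noise and the controller's randomness. Then*

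$$\mathrm P(\text{row }i\text{ weakly passes})\le\big(8\sqrt{\varepsilon/\eta}\big)^m.$$

*Proof.* Condition on everything except $g$. Put $g_k=g^Tr_k/\|r_k\|$ and $\mathcal G_k=\sigma(g_1,\dots,g_k)$.

Since $y_k\in\operatorname{span}(r_1,\dots,r_k)$, induction in (4.3) shows that $y_1,\dots,y_{k+d-1}$ are $\mathcal G_{k-1}$-measurable. So are $r_k$, $u_{k+d-1}$ and $\Pi_{k+d}$. The directions $r_k/\|r_k\|$ are thus predictable and orthonormal, and $g_k$ is standard normal given $\mathcal G_{k-1}$.

Given $\mathcal G_{k-1}$, the only random term in $y_{k+d}$ is $\kappa\sqrt h\|r_k\|g_k$, in coordinate $i$. Hence

$$\zeta_k:=\frac{r_{k+d}(i)}{\kappa\sqrt h\,\|r_k\|}=(\Pi_{k+d})_{ii}\,g_k+c_k$$

with $c_k$ measurable with respect to $\mathcal G_{k-1}$. A standard normal $Z$ satisfies $\sup_c\mathbb E|Z+c|^{-1/2}=\mathbb E|Z|^{-1/2}<2$. Successive conditioning gives

$$\mathbb E\prod_{k=1}^m\Big(\mathbf 1\{(\Pi_{k+d})_{ii}\ge\eta/8\}\,|\zeta_k|^{-1/2}\Big)\le\big(2\sqrt{8/\eta}\big)^m.$$

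The numbers $(\Pi_k)_{ii}$ are non-increasing in $k$. If row $i$ weakly passes, all the indicators therefore equal one, and the product is at least $(2\varepsilon)^{-m/2}$. Markov's inequality finishes the proof. ∎

### 4.3. Proof of the reduction

Let $(a,t)$ be an instance of $\mathrm{SUM}(h,N,Q^n)$. For $x\in\mathbb Z_{Q^n}$, write $[x]\in\{0,\dots,Q-1\}^n$ for its base-$Q$ digits. Let $\mathbf 1$ be the all-ones vector.

> **Algorithm 4.1 (a subset-sum test built from a controller).**
>
> **Step 0 (Dictionary).** Let $G\in\mathbb R^{n\times hN}$ have columns $([a_j]-\frac{Q-1}2\mathbf 1)/Q$. Draw $H\in\{\pm1\}^{n\times hN}$ uniformly. Put $\Psi_{d-1}=[G\ \ H\ \ 0]$, and let the other $\Psi_l$ vanish.
>
> **Step 1 (Other rows).** Draw $i$ uniformly from $\{1,\dots,n\}$. For $j\ne i$, draw independent uniform $s_j,s_j'\in\mathcal S$, and let row $j$ of $A$ be $\kappa(Gs_j+Hs_j')^T$.
>
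> **Step 2 (Candidates).** Draw $U$ uniformly from $[0,1)^n$, and put
> $$z=\frac{[t]+U-\frac{h(Q-1)}2\mathbf 1}{Q},\qquad\mathcal V=\{v\in z+\mathbb Z^n:\|v\|\le11\sqrt{hn}\}.$$
>
> **Step 3 (Simulation).** Draw the noise and the controller's randomness once. For each $v\in\mathcal V$, simulate (4.3) with row $i$ equal to $\kappa v^T$. Let $\mathcal P$ be the set of $v$ for which row $i$ passes.
>
> **Step 4 (Decision).** Accept if $|\mathcal P|>N_0:=h^{n/2}2^{-n}$.

The matrix $G$ embeds the instance in the fractional part of one row. The matrix $H$ randomizes the integer part of that row, which is what permits a constant loop gain.

*Proof of Theorem 4.1.* We first use exact arithmetic.

*Step 1: the null case.* Here $z$ is uniform on a unit cube and independent of everything else. Therefore

$$\mathbb E|\mathcal P|=\int_{\|v\|\le11\sqrt{hn}}\mathrm P(\text{row }i\text{ passes when it equals }\kappa v^T)\,dv.$$

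On this ball, the $N(0,hI_n)$ density is at least $(2\pi h)^{-n/2}e^{-61n}$. By Lemma 4.5, (4.4) and $m\ge n/2$,

$$\mathbb E|\mathcal P|\le(2\pi h)^{n/2}e^{61n}\big(8\sqrt{\varepsilon/\eta}\big)^m\le h^{n/2}4^{-n}.$$

The acceptance probability is thus at most $2^{-n}$. This remains true if weakly passing candidates are counted.

*Step 2: an exactly sparse plant.* In the planted case, let $s$ be the hidden solution. For the analysis only, draw an independent uniform $s'\in\mathcal S$. Put $(s_i,s_i')=(s,s')$ and $v^*=Gs+Hs'$.

Consider the plant whose parameter matrix has rows $\kappa(s_j^T,s_j'^T,0)$, $1\le j\le n$. Row $i$ of its matrix $A$ is $\kappa v^{*T}$. The dictionary and this plant are jointly independent of $i$. Assumption (A2) holds because $\kappa\le1$ for large $n$.

The supports of the $n$ parameter rows are pairwise disjoint except with probability $n^2h/N\le1/20$. Given disjoint supports, the entries of $A/\kappa$ are independent. Each is a sum of $2h$ independent centered variables in $[-1,1]$. Hoeffding's inequality and two $1/4$-nets of the sphere give

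$$\mathrm P\big(\|A/\kappa\|>10\sqrt{hn}\big)\le81^ne^{-25n/4}\le e^{-n}.$$

So the plant belongs to $\mathcal C_0$ with probability at least $0.95-e^{-n}$.

For $k\le d$, the vector $r_k$ is conditionally a shifted standard Gaussian in a space of dimension at least $n-d$. Hence $\min_{k\le d}\|r_k\|\ge1$ with probability tending to one as $n\to\infty$. By the controller's guarantee and Lemma 4.4, with probability at least $0.45$ we have $\|A\|\le L$ and some row passes. Since $i$ is independent and uniform,

$$\mathrm P\big(\|v^*\|\le10\sqrt{hn}\text{ and row }i\text{ passes}\big)\ge0.45/n.\tag{4.6}$$

*Step 3: a nearby candidate.* When $h$ numbers are added in base $Q$, each carry lies in $\{0,\dots,h-1\}$. Thus there is $z^*\in z+\mathbb Z^n$, not depending on $s'$, such that all coordinates of $z^*-Gs$ lie in $[0,h/Q)$. Put $\tilde v=z^*+Hs'$. Then

$$\tilde v\in z+\mathbb Z^n,\qquad\|\tilde v-v^*\|\le\sqrt n\,L^{-2n}.$$

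Compare the trajectories with rows $\kappa v^{*T}$ and $\kappa\tilde v^T$, stopped at time $m+d$ or when $\|y_k\|$ first exceeds $M$. Given the same past, their next outputs are Gaussian with identity covariance, and their means differ by at most $M\sqrt nL^{-2n}\le\sqrt nL^{-n}$. The chain rule for relative entropy and Pinsker's inequality bound the total variation distance by $nL^{-n}$.

Passing is an event of the stopped trajectory. Also, $\|v^*\|\le10\sqrt{hn}$ implies $\tilde v\in\mathcal V$. Hence (4.6) gives, for large $n$,

$$\mathrm P(\tilde v\in\mathcal P)\ge0.4/n.\tag{4.7}$$

*Step 4: many candidates pass.* Let $s''$ be an independent copy of $s'$. The probability that they differ in fewer than $h/2$ blocks is at most $2^hN^{-h/2}\le h^{-n/2}$, by (4.1).

If they differ in $j\ge h/2$ blocks, the coordinates of $H(s'-s'')$ are independent sums of $2j$ signs. Each vanishes with probability at most $(2j)^{-1/2}\le h^{-1/2}$. Consequently,

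$$\mathbb E\sum_x\mathrm P(Hs'=x\mid H)^2=\mathrm P(Hs'=Hs'')\le2h^{-n/2}.$$

The triple $(\mathcal P,z^*,H)$ is independent of $s'$. The Cauchy–Schwarz and Jensen inequalities therefore yield

$$\mathrm P(\tilde v\in\mathcal P,\ |\mathcal P|\le N_0)\le(2N_0h^{-n/2})^{1/2}=2^{(1-n)/2}.$$

By (4.7), the planted case is accepted with probability at least $0.4/n-2^{(1-n)/2}$. Together with Step 1, this gives advantage at least $1/(3n)$ for large $n$.

*Step 5: running time and precision.* Comparing volumes gives $|\mathcal V|\le(Ch)^{n/2}$, and $\mathcal V$ can be enumerated coordinate by coordinate. A simulation is abandoned once its output norm exceeds $2M$.

The controller reads at most $T$ binary places. Put $P=T+p^2$. Each output is conditionally Gaussian with identity covariance, so a union bound over the candidates shows that the following hold except with probability $o(1/n)$:

- no output coordinate is within $2^{-P}$ of a multiple of $2^{-T}$;
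- every $\|r_k\|$ is at least $2^{-P}$.

Similarly, since $U$ is uniform, except with probability $o(1/n)$ no point of $z+\mathbb Z^n$ is within $2^{-P}/Q$ of the sphere bounding $\mathcal V$.

On these events, arithmetic with $(Pn\log Q)^{O(1)}$ digits determines the candidates and reproduces the controller's actions exactly. It also evaluates the test well enough to count every passing candidate and only weakly passing ones. Steps 1–4 apply to any such set, so the advantage remains at least $1/(4n)$. ∎

*Proof of Theorem 4.3.* Suppose such a controller exists. Choose the least power of two $Q$ with $Q\ge hL^{2n}$ and $Q^n\ge N^h$. Then $\log Q^n=O(\log^2N)$. For small $c$ and large $p$, (4.1) holds.

Theorem 4.1 gives a test with advantage $1/(4n)>1/N$ and circuit size at most $p^{Ccq+C}$, where $C$ is absolute. If $c$ is small and $q$ is large, this is less than $N^{c_0h}$, contradicting (B2). The final assertion follows from (4.2) and Theorem 3.1. ∎

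### 4.4. From subset sum to learning with errors

The next proposition combines known techniques. These are the search-to-decision argument of Impagliazzo and Naor [13], the replacement of a uniform matrix by a lossy LWE matrix [9, 16], and the digit-by-digit view of subset sum [15].

We use the Goldreich–Levin theorem [8] in the following form [17, Chapter 3]. Given $\tau>0$ and query access to $f:\{0,1\}^J\to\{\pm1\}$, one can compute in time polynomial in $J/\tau$ a list of at most $4/\tau^2$ vectors. With probability at least $1/2$, this list contains every $s$ such that $|\mathbb E_xf(x)(-1)^{s^Tx}|\ge\tau$.

**Proposition 4.6.** *Let $b>2h$ be prime, and suppose*

$$b^\ell(3h^2\ell)^D\le N^{h/2}.\tag{4.8}$$

*A test for $\mathrm{SUM}(h,N,b^D)$ with size $T'$ and advantage at least $\Delta$ yields a test for $\mathrm{LWE}(\ell,b,D)$ with size $(T'hND\ell\log b/\Delta)^{O(1)}$ and advantage at least*

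$$\frac1{hN}\Big(\frac{\Delta^3}{64h^3}-N^{-h/2}-2DhNe^{-\ell/2}\Big).$$

*Proof. Step 1: recovering the solution.* Let the test $F$ take values in $\{\pm1\}$. Its means $F_1$ in the planted case and $F_0$ in the null case differ by at least $2\Delta$.

Given a planted instance, draw uniform $z\in\mathbb Z_{b^D}$ and $j\in\{0,\dots,2h-1\}$, and fix the randomness of $F$. For $x\in\{0,1\}^{hN}$, put

$$f(x)=(-1)^jF(a+zx,\ t+jz).$$

The vector $a+zx$ is uniform and independent of $z$, and

$$t+jz=s^T(a+zx)+(j-s^Tx)z.$$

The new instance is planted if $j=s^Tx$. Otherwise $j-s^Tx$ is invertible modulo $b^D$, and the new instance is null. Since $\sum_j(-1)^j=0$, averaging over all variables, including a uniform $x$, gives

$$\mathbb E\big[f(x)(-1)^{s^Tx}\big]=\frac{F_1-F_0}{2h}.$$

Put $\tau=\Delta/(2h)$. With probability at least $\tau$, we then have $|\mathbb E_xf(x)(-1)^{s^Tx}|\ge\tau$. A random element of the Goldreich–Levin list equals $s$ with probability at least $\tau^3/8=\Delta^3/(64h^3)$.

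*Step 2: lists for which recovery is impossible.* Now let the base-$b$ digit vector of each $a_j$ be $Bx_j+e_j\bmod b$. Here $B$ is common, and the $x_j,e_j$ are independent and distributed as in LWE. Except with probability $2DhNe^{-\ell/2}$, all error coordinates have absolute value at most $\ell$. Fix such a list.

The integer sum of the $h$ selected digit vectors has coordinates in $[0,hb)$. Modulo $b$, it equals

$$B\sum_js_jx_j+\sum_js_je_j.$$

As $s$ varies, it takes at most $b^\ell(2h\ell+1)^Dh^D\le N^{h/2}$ values. This sum determines $t$. Since $s$ is uniform on $N^h$ values, no algorithm recovers it from $(a,t)$ with probability greater than $N^{-h/2}$.

*Step 3: the LWE test.* Given a list $a$, draw $s$, compute $t$, run Step 1, and accept if the result is $s$. Steps 1 and 2 give the advantage of this test between uniform lists and LWE lists. Replacing the $hN$ digit vectors one at a time loses a factor of at most $hN$. ∎

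*Proof of Theorem 4.2.* Suppose a polynomial-time controller has overshoot at most $M$ for infinitely many $p$. Put

$$\ell=\left\lceil(\log p/\log\log p)^2\right\rceil,$$

and choose a prime $b\in[\ell^{C_3},2\ell^{C_3}]$, where $C_3$ is a large constant. Let $Q$ be the least power of $b$ that is at least $hL^{2n}$, and write $Q^n=b^D$.

For large $p$, we have $b>2h$, $3h^2\ell\le\ell^3$ and $\log Q\le3n\log L$. Hence $D\le\ell^2$, and

$$\ell\log b+D\log(3h^2\ell)\le o(\log^2p)+\frac{9n^2\log L}{C_3}.$$

Since $\frac h2\log N=(\frac14+o(1))\log^2p$, condition (4.8) holds if $C_3=C_3(\alpha,L)$ is large enough. Condition (4.1) also holds, because $n\log h=O(\log p\log\log p)$.

Theorem 4.1 and Proposition 4.6 now give an LWE test with advantage at least $p^{-2}$ and size

$$\exp\{O(\log p\log\log p)\}=2^{\ell^{1/2+o(1)}}.$$

This contradicts (B1).

Finally, $M\ge p^{\alpha(1-\eta)\log(L/K)/d}$, and $\alpha$ is arbitrary. The polynomial bound for Algorithm 3.1 follows from Theorem 3.1. ∎

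### 4.5. Comparison with related methods

**Comparison with LS and $L_\gamma$ regularization.** Take $d=1$, with the assumptions and dimensions of Theorem 4.2 or 4.3. For efficient controllers, the logarithm of the best attainable overshoot lies between

$$(1-\eta)n\log(L/K)\quad\text{and}\quad(1+\eta)n\log L+O(\log n).$$

The upper bound is attained by LS. The ratio of the two bounds approaches one as $n\to\infty$, then $L\to\infty$, then $\eta\to0$. In this sense, sparsity gives efficient controllers no first-order benefit in these dimensions. In particular, under (B1), no polynomial-time solver can replace Step 2 of Algorithm 3.1 while preserving Theorem 3.1.

**Comparison with results on control.** The lower bound of [7] is information-theoretic and uses dense random plants. Theorem 3.1 shows that no such argument can yield Theorem 4.2 for large $\alpha$. The NP-hardness results of [2] concern synthesis for known plants, which is trivial here. The computational gap of [14] concerns decision processes with linear value functions, rather than linear dynamics.

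The efficient mirror-descent controllers of [3] have regret bounds whose explicit dependence on the number of parameters is logarithmic. Those bounds involve gradients along the realized trajectory, so they are compatible with a large overshoot.

**Comparison with sparse regression.** Conditional lower bounds are known for sparse estimators [20], for improper learning with correlated random designs [4], and from lattice problems [11]. In those works the design is supplied to the learner. Here the controller influences the design adaptively and returns no estimate. Lemmas 4.4 and 4.5 extract the required information from its trajectory alone.

## 5. Application to sparse networks

The dictionary can be realized by the plant itself. Consider a network of $p$ observed nodes, consisting of actuated nodes $y$ and relay nodes $z$:

$$\begin{bmatrix}y_{k+1}\\z_{k+1}\end{bmatrix}=\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix}\begin{bmatrix}y_k\\z_k\end{bmatrix}+\begin{bmatrix}u_k+w_{k+1}\\0\end{bmatrix}.\tag{5.1}$$

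The initial state is zero, the noise satisfies (A1), and the whole matrix $F$ is unknown. Assume the following.

**(C1)** Each row of $F$ has at most $\lceil\log p\rceil$ non-zero entries, all in $[-1,1]$.

**(C2)** $F_{22}^2=0$.

**(C3)** $\|F_{11}\|+\|F_{12}F_{21}\|+\|F_{12}F_{22}F_{21}\|\le L$.

**Theorem 5.1.** *Fix $L>K(1/4)$, and consider all networks satisfying (C1)–(C3).*

*(a) Algorithm 3.1 keeps the state norm below $p^{C(L)}$ up to time $p$, with probability tending to one.*

*(b) Under (B1), no polynomial-time controller keeps the state norm below a fixed polynomial in $p$ up to time $p$, with probability at least $2/3$ on every such network.*

*Proof.* (a) By (C2), $z_k=F_{21}y_{k-1}+F_{22}F_{21}y_{k-2}$. With $\varphi_k=(y_k^T,z_k^T)^T$ and $\Theta=[F_{11}\ F_{12}]$, the network belongs to $\mathcal C$ for $d=3$ and $q=\lceil\log p\rceil$. Algorithm 3.1 uses only the observed regressors and does not need the dictionary. Theorem 3.1 bounds $y_k$, and hence $z_k$, by a polynomial.

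(b) Take a plant in $\mathcal C_0$ with $d=3$, with $p'=\lfloor\sqrt p\rfloor$ regressors, with sparsity $\lceil\log p'\rceil$, and with $n=\lceil\alpha\log p'\rceil$. Each regressor is a linear form in $y_{k-2}$.

Split that form into $O(\alpha+1)$ partial sums of at most $\lceil\log p\rceil$ terms. Assign a relay node to each partial sum, and one more to their total. The actuated nodes read these totals with the weights in $\Theta$. For large $p$ this uses fewer than $p$ nodes, and the rest are left isolated. The network satisfies (C1)–(C3) and has the same outputs as the original plant.

Every relay value is either identically zero or a known non-zero rational linear form in a past output. By (A1), its digits can be computed from polynomially many output digits, except with probability $o(1)$. A controller as in (b) would therefore give a polynomial-time controller on $\mathcal C_0$ whose overshoot is a polynomial of degree independent of $\alpha$. For large $\alpha$, this contradicts Theorem 4.2. ∎

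## 6. Conclusion

For the linear systems studied here, with logarithmic sparsity and a sufficiently large constant loop gain, global $L_\gamma$ minimization gives polynomial overshoot. Under subexponential LWE, no polynomial-time combination of input design, identification and control achieves this. Under that assumption, the lack of solver guarantees noted in [10] reflects a real obstruction once the dimension grows.

The lower bounds use an overcomplete dictionary or unactuated nodes. They do not settle the case of a fully actuated network that is sparse in its own coordinates. It also remains open whether they hold for every $L>1$, and whether the factor $\log q$ in Theorem 4.3 can be removed.
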